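# A Short Proof of the Superlinear Convergence of a Reduced BFGS Method with Piecewise Line-Search and Update Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1993, Gilbert proved a superlinear convergence theorem for a reduced BFGS method in equality constrained optimization. It assumes smooth data and the convergence of the generated points, including the intermediate points of the searches, to a regular solution with a positive definite reduced Hessian. It concludes that the matrices and their inverses are bounded, that the unit step is eventually accepted, that the points reached by the tangent steps converge q-superlinearly, and that the iterates converge q-superlinearly in two steps. We give a short self-contained proof under the same hypotheses. One Lyapunov function controls the matrices, with no preliminary proof of linear convergence. One estimate of the penalty function after a full step then handles the iterations both with and without update.

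**Key words:** BFGS formula, equality constraints, exact penalty function, Lyapunov function, reduced Hessian, superlinear convergence, update criterion.

**AMS Subject Classification:** primary: 65K05; secondary: 90C30, 90C53.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be open, let $f:\Omega\to\mathbb R$, and let $c:\Omega\to\mathbb R^m$ with $m<n$. We are concerned with the problem
$$
\min\{f(x): c(x)=0,\ x\in\Omega\}. \tag{1.1}
$$
The Jacobian $A(y)$ of $c$ is assumed to be onto. We are given a right inverse $A^-(y)$ of $A(y)$ and a matrix $Z^-(y)$ whose $n-m$ columns form a basis of the null space of $A(y)$. The reduced gradient, the multiplier estimate and the Lagrangian are
$$
g(y)=Z^-(y)^\top\nabla f(y),\qquad \lambda(y)=-A^-(y)^\top\nabla f(y),\qquad \ell(y,\lambda)=f(y)+\lambda^\top c(y).
$$
At a solution $x_*$, we put $\lambda_*=\lambda(x_*)$, $Z_*^-=Z^-(x_*)$, $A_*^-=A^-(x_*)$ and $L_*=\nabla^2_{xx}\ell(x_*,\lambda_*)$. The reduced Hessian is $B_*=(Z_*^-)^\top L_*Z_*^-$.

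Given an iterate $y_k$ and a positive definite approximation $B_k$ of $B_*$, the local method of Coleman and Conn [5] makes a tangent step and then a restoration step:
$$
u_k=-B_k^{-1}g(y_k),\qquad x_{k+1}=y_k+Z^-(y_k)u_k,\qquad \hat y_k=x_{k+1}-A^-(y_k)c(x_{k+1}). \tag{1.2}
$$
Ideally, $y_{k+1}=\hat y_k$. Gilbert [10] globalizes this scheme by forcing the decrease of the penalty function
$$
\Theta_\sigma(y)=f(y)+\sigma\|c(y)\|.
$$
He updates $B_k$ only when the step is almost tangent, as proposed in [8, 13]. In that case a piecewise line-search (see also [11]) supplies the curvature condition that the BFGS formula needs. His main theorem, restated as Theorem 3.2 below, says that if the generated points converge to a solution satisfying Assumptions 3.1, then $\{x_k\}$ converges q-superlinearly.

The proof in [10] goes through twenty-six intermediate statements and imports results from [2, 3, 9]. It first proves r-linear convergence on the iterations with update, and then on all iterations. Next it compares iterates separated by arbitrarily many skipped updates, by nested inductions and an argument by contradiction on subsequences.

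In this paper, these stages are replaced by two observations on the gap $V(y)=\Theta_\sigma(y)-\Theta_\sigma(x_*)$, which behaves like $\|y-x_*\|^2+\|c(y)\|$.

1. At an update, the error in the secant pair is paid for either by the decrease of $\operatorname{tr}B-\ln\det B$ or by the decrease of $\sqrt V$. A single Lyapunov function therefore gives both the bounds on the matrices and the Dennis–Moré condition (Lemma 3.7).
2. Once the matrices are bounded, $V(\hat y_k)=O(\|y_k-x_*\|\,\|x_{k+1}-x_*\|)$ (Lemma 3.8). After an iteration $j$ with update, the gap is thus $o(\|y_j-x_*\|^2)$. Since the gap decreases, this bound holds at *all* later iterates, however many updates are skipped.

We need no linear rate of convergence and no analysis of the backtracking. Apart from calculus, we use only the classical properties of the BFGS formula: its determinant and the preservation of positive definiteness.

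Let us place the theorem among related results. Powell [15] and Byrd, Tapia and Zhang [4] obtain r-superlinear rates for methods that update a full matrix, and [4] also has a q-superlinear rate for a large fixed penalty parameter. Byrd and Nocedal [3] analyze reduced methods that linearize the constraints twice per iteration. Xie and Byrd [17] use update criteria and prove r-linear convergence. Biegler, Nocedal and Schmid [1] reach a q-superlinear rate by approximating a cross term of the Hessian. Jin and Yu [12] give explicit rates for convex problems with linear constraints. These works treat other algorithms, and we know of no proof of Theorem 3.2 besides the original one.

Several of our ingredients are borrowed, and we prove them again in the form needed.

- The function $\operatorname{tr}B-\ln\det B$ and the distinction between good and bad updates are due to Byrd and Nocedal [2], following Powell [14]. The two-sided bounds on $V$ are essentially [3, Lemma 4.2].
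- Bounding a step-size from below by the curvature condition goes back to Wolfe [16]. That a fast step passes an Armijo test is a classical principle [6, 7].
- A potential combining a matrix discrepancy with the progress of the iterates appears, for another BFGS scheme, in [18].
- Proposition 2.1 and Lemmas 3.3 and 3.6 are variants of results in [10], where the final deduction of Section 3.4 is also outlined. Gilbert already compares iterates through $V$, but he does so at the point *preceding* a step with update. Our second observation uses the point *following* it.

Section 2 recalls the algorithm. In Section 3 we state the theorem, bound the matrices (Section 3.2), show that the ideal step-size is accepted (Section 3.3), and derive the rate of convergence (Section 3.4).

## 2 The algorithm

### 2.1 Some notation

The norm on $\mathbb R^m$ is arbitrary, with dual norm $\|\cdot\|_D$. The other vector norms are Euclidean. We write
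$$
g_k=g(y_k),\qquad c_k=c(y_k),\qquad \kappa_k=\|c_k\|+\|c(x_{k+1})\|.
$$
Estimates with $O$ and $o$ are meant for large $k$, and their constants depend neither on $k$ nor on the index $i$ of the inner search. The relation $a\sim b$ stands for $a=O(b)$ and $b=O(a)$.

The set of iterations at which the matrix is updated is $\mathcal K$. The largest element of $\mathcal K$ below $k$ is $k\ominus1$ (or $1$ if there is none), and $k\ominus2=(k\ominus1)\ominus1$. If $\mathcal K$ is unbounded, $k\oplus1$ is its smallest element above $k$.

### 2.2 Description of the algorithm

This is the algorithm of [10, Section 2], written in terms of the increments $h_k^i=\alpha_k^{i+1}-\alpha_k^i$ of the step-sizes used there. Its constants are $\bar\sigma>0$, $\mu>0$, $\omega_1\in(0,\frac12)$, $\omega_2\in(0,1)$ and $0<\tau_{\min}\le1\le\tau_{\max}$. It starts from any $y_1\in\Omega$ and any symmetric positive definite $B_1$.

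The penalty parameters may be chosen by any rule such that
$$
\sigma_k\ge\|\lambda(y_k)\|_D+\bar\sigma\quad\text{for all }k, \tag{2.1}
$$
$$
\text{for large }k,\quad \sigma_{k-1}\ge\|\lambda(y_k)\|_D+\bar\sigma\ \Longrightarrow\ \sigma_k=\sigma_{k-1}, \tag{2.2}
$$
$$
\{\sigma_k\}\text{ bounded}\ \Longrightarrow\ \{\sigma_k\}\text{ eventually constant}. \tag{2.3}
$$

Iteration $k$ builds points $y_k=y_k^0,\,y_k^1,\dots,y_k^{i_k}=y_{k+1}$ of $\Omega$ by
$$
y_k^{i+1}=y_k^i+h_k^i\Big(\tau_k^iZ^-(y_k^i)u_k-A^-(y_k^i)b_k^i\Big). \tag{2.4}
$$
Here $h_k^i\in(0,1]$, $\tau_k^0=1$, $\tau_k^i\in[\tau_{\min},\tau_{\max}]$, and
$$
b_k^0=(1-h_k^0)c_k+h_k^0c(x_{k+1}),\qquad b_k^i=c(y_k^i)\quad(i\ge1).
$$
The initial slope of $\Theta_{\sigma_k}$ along the piece that leaves $y_k^i$ is
$$
m_k^i=\tau_k^i\,g(y_k^i)^\top u_k+\lambda(y_k^i)^\top c(y_k^i)-\sigma_k\|c(y_k^i)\|.
$$
Each $h_k^i$ must satisfy the *descent condition*
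$$
\Theta_{\sigma_k}(y_k^{i+1})\le\Theta_{\sigma_k}(y_k)+\omega_1\nu_k^{i+1}, \tag{2.5}
$$
where $\nu_k^0=0$ and, with arbitrary weights $\rho_k^i\in[0,1]$,
$$
\nu_k^{i+1}=(1-\rho_k^i)\nu_k^i+\rho_k^i\,\frac{\Theta_{\sigma_k}(y_k^i)-\Theta_{\sigma_k}(y_k)}{\omega_1}+h_k^im_k^i. \tag{2.6}
$$

The first stage of the search finds $h_k^0$ by backtracking. All we use about it is that $h_k^0=1$ is tried first and is kept if acceptable. In other words, $h_k^0=1$ and $y_k^1=\hat y_k$ whenever $\hat y_k\in\Omega$ and
$$
\Theta_{\sigma_k}(\hat y_k)\le\Theta_{\sigma_k}(y_k)+\omega_1m_k^0. \tag{2.7}
$$

Put $e_k^1=y_k^1-y_k$. The second stage is entered only if the *update criterion*
$$
\kappa_k\le\mu\,\|e^1_{k\ominus2}\|\,\|u_k\| \tag{2.8}
$$
holds. It ends at the first $y_k^i$, $i\ge1$, that satisfies the *curvature condition*
$$
g(y_k^i)^\top u_k\ge\omega_2\,g_k^\top u_k, \tag{2.9}
$$
unless it is interrupted earlier, at a point where
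$$
\sigma_k<\|\lambda(y_k^i)\|_D+\bar\sigma. \tag{2.10}
$$
If the second stage ends with (2.9), then $k\in\mathcal K$ and
$$
B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^\top B_k}{\delta_k^\top B_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k}, \tag{2.11}
$$
where
$$
\gamma_k=g_{k+1}-g_k,\qquad \delta_k=\bar\alpha_ku_k,\qquad \bar\alpha_k=\sum_{i<i_k}h_k^i\tau_k^i .
$$
Otherwise $B_{k+1}=B_k$. The step-size is called *ideal* when $i_k=1$ and $h_k^0=1$, in which case $y_{k+1}=\hat y_k$.

The algorithm stops if $g_k=0$ and $c_k=0$. In an infinite run, therefore, $e_k^1\ne0$ for all $k$. Indeed, $e_k^1=0$ forces $u_k=0$ and $b_k^0=0$, and $u_k=0$ gives $b_k^0=c_k$. Likewise, (2.8) shows that $u_k\ne0$ for $k\in\mathcal K$. Then (2.9) gives $\gamma_k^\top\delta_k>0$, so every $B_k$ is positive definite.

The decrease achieved by the search is recorded in the following proposition.

**Proposition 2.1.** *For every $k$ and $1\le j\le i_k$,*
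$$
\Theta_{\sigma_k}(y_k^j)-\Theta_{\sigma_k}(y_k)\le\omega_1\omega_2\Big(\sum_{i<j}h_k^i\tau_k^i\Big)g_k^\top u_k\le0 .
$$

**Proof.** By (2.5), the fraction in (2.6) is at most $\nu_k^i$. Hence $\nu_k^j\le\sum_{i<j}h_k^im_k^i$.

For $i<i_k$, we have $\sigma_k\ge\|\lambda(y_k^i)\|_D$ and $g(y_k^i)^\top u_k\le\omega_2g_k^\top u_k$. For $i=0$ this follows from (2.1) and $g_k^\top u_k\le0$. For $i\ge1$ it holds because the search did not stop at $y_k^i$. Thus $m_k^i\le\omega_2\tau_k^ig_k^\top u_k$, and (2.5) gives the result. □

### 2.3 Concise statement of the algorithm

Iteration $k$ consists of the following steps.

1. Stop if $g_k=0$ and $c_k=0$. Otherwise choose $\sigma_k$ according to (2.1)–(2.3), and compute $u_k$ and $x_{k+1}$ by (1.2).
2. Find $y_k^1$ satisfying (2.4) and (2.5), trying $h_k^0=1$ first. Set $i=1$.
3. If (2.8) fails, set $y_{k+1}=y_k^1$ and finish without update.
4. If (2.9) holds, set $y_{k+1}=y_k^i$ and finish with the update (2.11).
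5. If (2.10) holds, set $y_{k+1}=y_k^i$ and finish without update.
6. Find $y_k^{i+1}$ satisfying (2.4) and (2.5), increase $i$ by one, and return to Step 4.

## 3 Superlinear convergence of the algorithm

### 3.1 Hypotheses and result

The hypotheses and the conclusions are those of [10, Assumptions 3.1 and Theorem 3.2].

**Assumptions 3.1.** *On some open convex neighborhood $\Omega_0\subset\Omega$ of $x_*$:*

*(i) $f$ and $c$ are twice differentiable;*

*(ii) $A(y)$ is onto, and $A^-$ and $Z^-$ are Lipschitz continuous;*

*(iii) $g$ has a Lipschitz continuous derivative.*

*In addition, $c(x_*)=0$, $g(x_*)=0$, and $B_*$ is positive definite.*

**Theorem 3.2 (Gilbert).** *Let Assumptions 3.1 hold. Consider an infinite run of the algorithm (so that every search terminates) whose points $y_k^i$ differ from $x_*$ and satisfy*
$$
\max_{0\le i<i_k}\|y_k^i-x_*\|\to0 . \tag{3.1}
$$
*Then:*

*(i) $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded;*

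*(ii) the step-size is ideal for all large $k$;*

*(iii) $y_{k+2}-x_*=o(\|y_k-x_*\|)$;*

*(iv) $x_{k+1}-x_*=o(\|x_k-x_*\|)$.*

These hypotheses are in force in all the lemmas below.

We may assume that $B_*=I$. To see this, put $S=B_*^{1/2}$, and replace $Z^-$ by $Z^-S^{-1}$ and $B_k$ by $S^{-1}B_kS^{-1}$. This multiplies $g$ and $\gamma_k$ by $S^{-1}$, and $u_k$ and $\delta_k$ by $S$. The generated points, the products $g(y)^\top u_k$ and formula (2.11) are preserved. The only change is that $u_k$ is measured in (2.8) by an equivalent norm. This is harmless, because we use (2.8) and its negation only up to a constant factor.

The vector $\nabla_x\ell(x_*,\lambda_*)$ is annihilated by $(Z_*^-)^\top$ and by $(A_*^-)^\top$, so it is zero. Since $g(y)=Z^-(y)^\top\nabla_x\ell(y,\lambda_*)$, it follows that $g'(x_*)=(Z_*^-)^\top L_*$. In particular,
$$
g'(x_*)Z_*^-=I. \tag{3.2}
$$

### 3.2 The boundedness of the matrices

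We begin by checking that the penalty parameter settles.

**Lemma 3.3.** *For large $k$, $\sigma_k$ equals a constant $\sigma\ge\|\lambda_*\|_D+\bar\sigma$, and $k\in\mathcal K$ if and only if (2.8) holds.*

**Proof.** We have $\lambda(y_k)\to\lambda_*$. By (2.2), if $\sigma_k$ exceeds $\|\lambda_*\|_D+\bar\sigma+1$ at a large index, it never changes again. So $\{\sigma_k\}$ is bounded, and it is eventually constant by (2.3). The bound on $\sigma$ is the limit of (2.1).

An interruption by (2.10) implies $\sigma_k<\|\lambda(y_{k+1})\|_D+\bar\sigma\le\sigma_{k+1}$, which is impossible for large $k$. □

With this $\sigma$, define
$$
V(y)=\Theta_\sigma(y)-\Theta_\sigma(x_*),\qquad \pi(y)=\sigma\|c(y)\|-\lambda_*^\top c(y).
$$
Note that $\bar\sigma\|c(y)\|\le\pi(y)\le2\sigma\|c(y)\|$.

Every step considered below will be analyzed with the same first order expansion.

**Lemma 3.4.** *Let $y,z,z'$ lie within a small distance $\varepsilon$ of $x_*$, and let $z'-z=Z^-(y)v-A^-(y)b$. Then, uniformly,*
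$$
g(z')=g(z)+v+O(\|b\|+\varepsilon\|v\|),\qquad c(z')=c(z)-b+O\big(\varepsilon(\|v\|+\|b\|)\big).
$$

**Proof.** On the segment $[z,z']$, we have $g'=g'(x_*)+O(\varepsilon)$. We also have $A=A(y)+O(\varepsilon)$ there, because $A$ is differentiable at $x_*$. Apply the mean value inequality, using $A(y)(z'-z)=-b$ and the identity $g'(x_*)Z^-(y)=I+O(\varepsilon)$, which comes from (3.2). □

A first application describes the gap near the solution.

**Lemma 3.5.** *As $y\to x_*$,*
$$
\|y-x_*\|\sim\|g(y)\|+\|c(y)\|, \tag{3.3}
$$
$$
V(y)\sim\|g(y)\|^2+\|c(y)\|\sim\|y-x_*\|^2+\|c(y)\|, \tag{3.4}
$$
$$
V(y)=\tfrac12\|g(y)\|^2+\pi(y)+o(V(y)). \tag{3.5}
$$

**Proof.** Put $\varepsilon=\|y-x_*\|$, so that $g(y)$ and $c(y)$ are $O(\varepsilon)$. Write $y-x_*=Z_*^-v-A_*^-b$, with $v$ and $b$ of order $O(\varepsilon)$. Lemma 3.4, applied from $x_*$ to $y$, gives $b=-c(y)+O(\varepsilon^2)$ and $v=g(y)+O(\|c(y)\|+\varepsilon^2)$. Hence
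$$
y-x_*=Z_*^-g(y)+O(\|c(y)\|+\varepsilon^2).
$$
This proves (3.3), and with it the second relation in (3.4).

By Taylor's formula at $x_*$ and $B_*=I$,
$$
\begin{aligned}
V(y)-\pi(y)&=\ell(y,\lambda_*)-\ell(x_*,\lambda_*)=\tfrac12(y-x_*)^\top L_*(y-x_*)+o(\varepsilon^2)\\
&=\tfrac12\|g(y)\|^2+O(\varepsilon\|c(y)\|)+o(\varepsilon^2).
\end{aligned}
$$
The remainder is $o(\|g(y)\|^2+\|c(y)\|)$, and $\pi(y)\sim\|c(y)\|$. The other claims follow. □

For large $k$, put $w_k=V(y_k)^{1/2}$. By Proposition 2.1, (3.1) and (3.4),
$$
0<w_{k+1}\le w_k,\qquad w_k\to0,\qquad y_k^i-x_*=O(w_k)\quad(0\le i\le i_k). \tag{3.6}
$$
In particular $e_k^1=O(w_k)$. If $\mathcal K$ is unbounded, then $k\ominus2\to\infty$, and the criterion (2.8) gives
$$
\kappa_k=O(w_{k\ominus2}\|u_k\|)\quad\text{for }k\in\mathcal K. \tag{3.7}
$$
This estimate makes the secant pairs accurate, whatever the number of pieces in the search.

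**Lemma 3.6.** *If $\mathcal K$ is unbounded, then $\gamma_k=\delta_k+O(w_{k\ominus2}\|\delta_k\|)$ for $k\in\mathcal K$.*

**Proof.** Take $k$ large in $\mathcal K$, put $\eta=w_{k\ominus2}$, and drop the subscript $k$. By (3.6), every $y^i$ is within $O(\eta)$ of $x_*$. Lemma 3.4, applied to (2.4), provides a constant $C_1$ such that
$$
\|g(y^{i+1})-g(y^i)-h^i\tau^iu\|\le C_1h^i\big(\|b^i\|+\eta\|u\|\big), \tag{3.8}
$$
$$
\|c(y^{i+1})-c(y^i)+h^ib^i\|\le C_1h^i\eta\big(\|b^i\|+\|u\|\big). \tag{3.9}
$$

Both $\|b^0\|$ and $\|c(y^0)\|$ are at most $\kappa$. So (3.7), and (3.9) with $i=0$, show that $\|b^0\|$ and $\|c(y^1)\|$ are at most $C_2\eta\|u\|$, for some constant $C_2\ge2C_1$.

For $i\ge1$ we have $b^i=c(y^i)$. Since $h^i\le1$ and $C_1\eta\le\frac12$, (3.9) yields
$$
\|c(y^{i+1})\|\le\Big(1-\frac{h^i}2\Big)\|c(y^i)\|+\frac{h^i}2\,C_2\eta\|u\|.
$$
The right hand side is a convex combination. By induction, $\|b^i\|\le C_2\eta\|u\|$ for all $i<i_k$.

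As $\tau^i\ge\tau_{\min}$, the right hand side of (3.8) is therefore $O(\eta\,h^i\tau^i\|u\|)$. Summing over $i$ gives the result. □

We come to the Lyapunov argument, which proves point (i) of the theorem. Since $g_k=-B_ku_k$, estimate (3.10) below is the Dennis–Moré condition along $\mathcal K$.

**Lemma 3.7.** *The sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. If $\mathcal K$ is unbounded, then*
$$
g_k+u_k=o(\|u_k\|)\quad\text{for }k\in\mathcal K. \tag{3.10}
$$

**Proof.** Only the case of unbounded $\mathcal K$ needs a proof. For $k$ large in $\mathcal K$, put
$$
q_k=\frac{\delta_k^\top B_k\delta_k}{\|\delta_k\|^2}=\frac{-g_k^\top u_k}{\|u_k\|^2},\qquad 
p_k=\frac{\|B_k\delta_k\|^2}{\delta_k^\top B_k\delta_k}=\frac{\|g_k\|^2}{-g_k^\top u_k},
$$
$$
D_k=(p_k-q_k)+(q_k-1-\ln q_k).
$$
Both brackets are nonnegative, the first by the Cauchy–Schwarz inequality.

The update (2.11) satisfies the classical identities (see [2, 14])
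$$
\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-p_k+\frac{\|\gamma_k\|^2}{\gamma_k^\top\delta_k},\qquad 
\det B_{k+1}=\frac{\gamma_k^\top\delta_k}{q_k\|\delta_k\|^2}\,\det B_k .
$$
By Lemma 3.6, both $\|\gamma_k\|^2/\gamma_k^\top\delta_k$ and $\gamma_k^\top\delta_k/\|\delta_k\|^2$ equal $1+O(w_{k\ominus2})$. Hence $\psi(B)=\operatorname{tr}B-\ln\det B$ satisfies, for some constant $C_3$,
$$
\psi(B_{k+1})\le\psi(B_k)-D_k+C_3w_{k\ominus2}. \tag{3.11}
$$
We claim that, for some constant $M>0$ and all large $k\in\mathcal K$,
$$
C_3w_{k\ominus2}\le\tfrac12D_k+M\,(w_{k\ominus2}-w_{k\oplus1}). \tag{3.12}
$$
The last bracket is nonnegative and $w_{k\ominus2}\to0$, so the claim is clear when $D_k>1$.

Suppose that $D_k\le1$. Then $q_k$ and $p_k$ lie in a fixed compact subset of $(0,\infty)$, and $\|g_k\|^2=p_kq_k\|u_k\|^2=O(\|u_k\|^2)$. The curvature condition (2.9) and Lemma 3.6 give
$$
(1-\omega_2)q_k\|u_k\|^2\le\gamma_k^\top u_k\le2\bar\alpha_k\|u_k\|^2,
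$$
so $\bar\alpha_k$ is bounded away from zero. By Proposition 2.1, $w_k^2-w_{k+1}^2\ge\omega_1\omega_2\bar\alpha_kq_k\|u_k\|^2$. As $\{w_k\}$ is nonincreasing, we obtain
$$
\|u_k\|^2=O(w_{k\ominus2}^2-w_{k\oplus1}^2).
$$
On the other hand, $g_k$ is both $O(\|u_k\|)$ and $O(w_{k\ominus2})$. So (3.4) and (3.7) give
$$
w_{k\oplus1}^2\le w_k^2=O(\|g_k\|^2+\|c_k\|)=O(w_{k\ominus2}\|u_k\|).
$$
By the last two displays, the ratio $z=w_{k\oplus1}/w_{k\ominus2}\in(0,1]$ satisfies $z^4\le C_4(1-z^2)$ for some constant $C_4$. Hence $z\le\zeta$ for a constant $\zeta<1$, and (3.12) holds with $M=C_3/(1-\zeta)$.

Now define, for large $k\in\mathcal K$,
$$
\Phi_k=\psi(B_k)+M\,(w_{k\ominus2}+w_{k\ominus1}+w_k).
$$
Since $B_{k\oplus1}=B_{k+1}$, inequalities (3.11) and (3.12) give
$$
\Phi_{k\oplus1}\le\Phi_k-\tfrac12D_k .
$$
The number $\psi(B)$ is the sum of $t-\ln t\ge1$ over the eigenvalues $t$ of $B$. So $\Phi_k\ge0$, which implies that $\psi(B_k)$ is bounded and that $D_k\to0$ along $\mathcal K$.

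The first fact keeps the eigenvalues of $B_k$ away from $0$ and $\infty$. The second gives $q_k\to1$ and $p_k\to1$, whence
$$
\|g_k+u_k\|^2/\|u_k\|^2=p_kq_k-2q_k+1\to0 . \qquad\square
$$

### 3.3 Admissibility of the ideal step-size

Put $\varepsilon_k=\|y_k-x_*\|$ and $\xi_k=\|x_k-x_*\|$. By Lemmas 3.5 and 3.7,
$$
\|u_k\|\sim\|g_k\|=O(\varepsilon_k),\qquad \xi_{k+1}=O(\varepsilon_k),\qquad \varepsilon_k^2+\|c_k\|\sim w_k^2. \tag{3.13}
$$
The next lemma describes the full step (1.2), whether or not it is accepted.

**Lemma 3.8.**

*(a) $\kappa_k=O(w_k^2)$ and $\xi_{k+1}=O(\|g_k+u_k\|+\|c_k\|+\varepsilon_k^2)$.*

*(b) $\hat y_k-x_*=O(\xi_{k+1})$ and $V(\hat y_k)=O(\varepsilon_k\xi_{k+1})$.*

*(c) Along any subsequence on which $g_k+u_k=o(w_k)$, we eventually have $h_k^0=1$.*

**Proof.** (a) Lemma 3.4, applied from $y_k$ to $x_{k+1}$, gives
$$
g(x_{k+1})=g_k+u_k+O(\varepsilon_k^2),\qquad c(x_{k+1})=c_k+O(\varepsilon_k^2).
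$$
The two estimates follow from (3.13) and (3.3).

(b) Since $c(x_{k+1})=O(\xi_{k+1})$, we have $\hat y_k-x_*=O(\xi_{k+1})=O(\varepsilon_k)$. Lemma 3.4 with $(y,z,z')=(y_k,x_{k+1},\hat y_k)$, $v=0$ and $b=c(x_{k+1})$ gives $c(\hat y_k)=O(\varepsilon_k\xi_{k+1})$. Now apply (3.4) at $\hat y_k$.

(c) Along the subsequence, (a) and (3.13) give $\xi_{k+1}=o(w_k)$. Then (b) gives $\hat y_k\in\Omega$ and $V(\hat y_k)=o(w_k^2)$. Using $g_k=O(w_k)$, $\lambda(y_k)\to\lambda_*$ and (3.5), we also have
$$
-m_k^0=\|g_k\|^2+\pi(y_k)+o(w_k^2)\le2w_k^2+o(w_k^2).
$$
Test (2.7) reads $V(\hat y_k)\le w_k^2+\omega_1m_k^0$. Its left hand side is $o(w_k^2)$, while its right hand side is at least $(1-2\omega_1-o(1))w_k^2$. Since $\omega_1<\frac12$, the test is eventually passed. □

We first apply this lemma to the iterations with update. The resulting estimate (3.14) is valid at every iteration.

**Lemma 3.9.** *The step-size is ideal for large $k\in\mathcal K$. Moreover, along the whole sequence,*
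$$
w_{k-1}=o(\|e^1_{k\ominus2}\|). \tag{3.14}
$$

**Proof.** If $\mathcal K$ is bounded, then $e^1_{k\ominus2}$ is eventually a fixed nonzero vector, and (3.14) follows from $w_k\to0$.

Otherwise, let $j\to\infty$ in $\mathcal K$. By (3.10) and (3.7), both $g_j+u_j$ and $c_j$ are $o(\|u_j\|)$. By (3.3), it follows that $\|u_j\|\sim\varepsilon_j=O(w_j)$. Lemma 3.8(c) then gives $y_j^1=\hat y_j$. Part (a) gives $\xi_{j+1}=o(\varepsilon_j)$, and part (b) gives
$$
\hat y_j-x_*=o(\varepsilon_j),\qquad V(\hat y_j)=o(\varepsilon_j^2). \tag{3.15}
$$
Thus $g(\hat y_j)^\top u_j=o(\|u_j\|^2)$, whereas $g_j^\top u_j=-(1+o(1))\|u_j\|^2$. Since $\omega_2>0$, condition (2.9) holds with $i=1$, and the step-size is ideal.

Consequently $y_{j+1}=\hat y_j$, and (3.15) gives $\|e_j^1\|\sim\varepsilon_j$ and $w_{j+1}=o(\|e_j^1\|)$. For an arbitrary large $k$, take $j=k\ominus2$. Then $j+1\le k\ominus1\le k-1$, so $w_{k-1}\le w_{j+1}$. This proves (3.14). □

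When the update is skipped, the failure of the criterion makes the tangent step negligible. This completes the proof of point (ii).

**Lemma 3.10.** *For large $k\notin\mathcal K$, the step-size is ideal and*
$$
g_k+u_k=o(w_k^2/w_{k-1}). \tag{3.16}
$$

**Proof.** By Lemma 3.3, criterion (2.8) fails at these iterations, so $i_k=1$. Using (3.13), the negation of (2.8), Lemma 3.8(a) and (3.14), we get
$$
g_k+u_k=O(\|u_k\|)=O\big(\kappa_k/\|e^1_{k\ominus2}\|\big)=o(w_k^2/w_{k-1}).
$$
This is $o(w_k)$ because $w_k\le w_{k-1}$. Lemma 3.8(c) gives $h_k^0=1$. □

### 3.4 The q-superlinear convergence

Points (iii) and (iv) follow from the same estimates.

**Lemma 3.11.** *We have $\xi_{k+1}=o(\xi_k)$ and $\varepsilon_{k+2}=o(\varepsilon_k)$.*

**Proof.** For large $k$, we now know that $y_k=\hat y_{k-1}$. Lemma 3.8(b) at index $k-1$, together with $\varepsilon_{k-1}=O(w_{k-1})$, gives
$$
\varepsilon_k=O(\xi_k),\qquad w_k^2=O(w_{k-1}\xi_k). \tag{3.17}
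$$
It follows that $g_k+u_k=o(\xi_k)$. For $k\in\mathcal K$, this comes from (3.10) and $u_k=O(\varepsilon_k)=O(\xi_k)$. For $k\notin\mathcal K$, it comes from (3.16) and the second estimate in (3.17).

By Lemma 3.8(a), (3.13) and (3.17),
$$
\xi_{k+1}=O(\|g_k+u_k\|+w_k^2)=o(\xi_k).
$$
Finally, (3.17) and (3.13) give $\varepsilon_{k+2}=O(\xi_{k+2})=o(\xi_{k+1})=o(\varepsilon_k)$. □

Theorem 3.2 is proved.
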